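\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\T}{^{\mathrm{T}}}
\newcommand{\spow}[2]{\lfloor #1\rceil^{#2}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title{A reduced observer normal form for linear multivariable systems with unknown inputs: time-varying coefficients, delays and uniqueness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Niederwieser, Tranninger, Seeber and Reichhartinger showed that every strongly observable linear time-invariant system is, up to output injection, a triangular cascade of integrator chains. This yields a finite-time unknown input observer of the order of the plant. In this article, a sparser form is constructed over a class of coefficient rings which covers time-invariant systems, smooth time-varying systems and time-invariant systems with several point delays. For one-sided invertible input and output matrices, the reduced form exists if and only if the plant is strongly observable over the ring and satisfies a constant rank condition, which is void for real constant matrices. Two chains are coupled only if their lengths differ by at least two, and a plant of order $n$ has at most $\sqrt n$ cascade stages. For plants with as many inputs as outputs, these bounds are attained and the transformation is unique once the transformed input matrix is fixed. For time-invariant plants without delays, the form is made canonical. If the rank condition fails, a strongly observable plant is still embedded into uncoupled chains, at the price of a higher order.
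\end{abstract}

\section{Introduction}\label{sec:intro}

Disturbances and faults are commonly modelled as unknown inputs, and an observer is then asked to recover the state without knowing them. For linear time-invariant (LTI) systems, the state is determined by the output precisely if the system is strongly observable, whereas a linear observer which is insensitive to the inputs needs an additional matching condition \citep{Hautus}. The robust exact differentiator (RED) of \citet{Levant} avoids that condition. However, it needs a bound on the highest derivative of its input signal, which an unstable plant does not provide.

This difficulty is one of coordinates. The canonical form of \citet{Morse} splits a strongly observable LTI system into uncoupled chains of integrators, but it adds a state feedback to the unknown input, whose bound is thereby lost. The special coordinate basis of \citet{SCB} does without this feedback. Its chains without input are uncoupled, while the chains with input may be coupled to all others. \citet[Theorem~3.1]{NTSR} proved that the couplings can be arranged in triangular order, so that the chains can be observed by REDs one after another. Their theorem is the starting point of the present article.

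For LTI systems, \citet{Unifying} subsequently developed a common framework for linear and sliding mode unknown input observers, and \citet{Melendez} designed observers which are homogeneous in the bi-limit. Output injections which produce a regular relative degree are computed by \citet{CZD}. Complete invariants under output injection and coordinate changes follow by duality from the work of \citet{WD}, and the interactor of \citet{WF} is a classical invariant of triangular shape. These classifications were not designed to produce the chain structure needed by the RED.

For linear time-varying (LTV) systems, strong observability is characterized by \citet{KL}, and a normal form for systems with a strict relative degree is due to \citet{IM}. The exact observers of \citet{GFD} and \citet{TZ} combine a stabilizing observer with a differentiator. \citet{DTF} dispense with the stabilizing terms for a class of LTV systems. For systems with commensurate delays, unknown input observability is studied by \citet{BZ}, and observers which converge in finite or prescribed time are given by \citet{ZW} and \citet{CZM}. An embedding of such systems into a larger observer form, without unknown inputs, goes back to \citet{HZP}. An exact existence criterion for the triangular form appears to be unavailable in both settings.

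This article improves the theorem of \citet{NTSR} in three respects. First, the restriction to constant real matrices is replaced by a necessary and sufficient condition, which applies to smooth LTV systems and to time-invariant systems with commensurate or incommensurate delays (Theorem~\ref{th:main}). Second, the resulting form has fewer couplings, already for LTI systems. It is free of couplings whenever any triangular form is, and for LTI plants with as many inputs as outputs its worst-case number of cascade stages is optimal (Theorem~\ref{th:sharp}). Third, all transformations into this form are determined, which for LTI systems turns the normal form into a canonical form (Theorem~\ref{th:unique}). Theorem~\ref{th:beyond} describes what remains if one of the two parts of the existence condition fails.

Section~\ref{sec:problem} introduces the system class. The results and the observer are stated in Section~\ref{sec:form}, and the transformation is constructed in Section~\ref{sec:trafo}. Section~\ref{sec:example} contains two examples, and Section~\ref{sec:conclusion} concludes the article. The remaining proofs are collected in the appendices.

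\subsection{Preliminaries}

Throughout, $R$ is a nonzero commutative ring with a derivation $a\mapsto\dot a$, and every finitely generated projective $R$-module is assumed to be free. The cases of interest are
\begin{enumerate}[label=(R\arabic*)]
\item $R=\RR$ with the zero derivation;
\item the smooth real functions on a time interval, with the time derivative;
\item the functions in (R2) which are bounded together with each of their derivatives;
\item $R=\RR[\delta_1,\dots,\delta_r]$ with the zero derivation, where $\delta_i$ acts on signals as a constant delay.
\end{enumerate}
The assumption is verified for these rings in Appendix~\ref{app:rings}. Invertibility, spans and bases always refer to $R$. Thus, an invertible matrix is a Lyapunov transformation in case (R3), and in case (R4) both the matrix and its inverse are causal. As usual, $\spow{e}{\gamma}=|e|^\gamma\operatorname{sign}(e)$, and discontinuous differential equations are interpreted according to Filippov.

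\section{Problem statement}\label{sec:problem}

Consider the plant
\begin{equation}\label{eq:plant}
\dot x=Ax+D\Delta,\qquad y=Cx,
\end{equation}
with $A\in R^{n\times n}$, $D\in R^{n\times m}$, $C\in R^{p\times n}$ and the unknown input $\Delta$. It is assumed throughout that $D$ has a left inverse and $C$ has a right inverse. For $R=\RR$, these are the full rank assumptions of \citet{NTSR}.

Let $M=R^{1\times n}$ and let $\cY\subset M$ be spanned by the rows of $C$. The notation $\omega\equiv\omega'$ means $\omega-\omega'\in\cY$. The operator $\cL\omega=\dot\omega+\omega A$ on $M$ satisfies
\begin{equation}\label{eq:leibniz}
\cL(a\omega)=\dot a\,\omega+a\,\cL\omega \qquad (a\in R),
\end{equation}
and $\frac{\mathrm d}{\mathrm dt}(\omega x)=(\cL\omega)x+\omega D\Delta$ holds along solutions. Both $\equiv$ and $\cL$ are applied to matrices row by row. Following \citet{Molinari}, define
\begin{equation}\label{eq:molinari}
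\Omega_0=0,\qquad N_k=\{\omega\in\Omega_k:\omega D=0\},\qquad
\Omega_{k+1}=\cY+\Omega_k+\cL N_k .
\end{equation}
These sets are submodules by \eqref{eq:leibniz}, and $\Omega_1=\cY$. The plant is called
\begin{itemize}
\item \emph{strongly observable} (over $R$) if $\Omega_\nu=M$ for some $\nu$;
\item \emph{regular} if, for every $k$, $\Omega_k$ is a direct summand of $M$ and $\Omega_kD$ is a direct summand of $R^{1\times m}$.
\end{itemize}

\begin{remark}\label{rem:so}
In cases (R1)--(R3), $\Omega_\nu=M$ holds if and only if there is an identity $x=\sum_{i<\nu}K_iy^{(i)}$, with $K_i$ over $R$, which is valid for all smooth solutions. For regular plants, strong observability is also equivalent to the usual requirement that $y=0$ on an interval implies $x=0$ there. Both facts are proved in Appendix~\ref{app:so}. In case (R1), the definition is therefore equivalent to the Rosenbrock rank condition \citep{Hautus}.
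\end{remark}

\begin{remark}\label{rem:regular}
Regularity is a constant rank condition. The rows of a matrix $X$ span a direct summand if and only if $XX^-X=X$ for some $X^-$ over $R$. This is automatic in case (R1). It means constant rank in case (R2), constant rank with a bounded pseudoinverse in case (R3), and constant rank over all complex values of $\delta_1,\dots,\delta_r$ in case (R4). The matrices to be tested are listed in Step~1 of Section~\ref{ssec:algorithm}.
\end{remark}

The goal is to find invertible matrices $T$ and $\Gamma$ and lengths $\mu_1\ge\dots\ge\mu_p\ge1$ with sum $n$ such that $\bar x=T^{-1}x$ and $\bar y=\Gamma y$ obey
\begin{equation}\label{eq:form}
\begin{aligned}
\bar y_j&=\bar x_{j,1},\\
\dot{\bar x}_{j,k}&=\bar x_{j,k+1}+\alpha_{j,k}\bar y,\qquad 1\le k<\mu_j,\\
\dot{\bar x}_{j,\mu_j}&=\alpha_{j,\mu_j}\bar y+\sum_{i<j}\sum_{l=1}^{\mu_i-1}\beta_{i,j,l}\,\bar x_{i,l+1}+d_j\Delta
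\end{aligned}
\end{equation}
for $j=1,\dots,p$, with rows $\alpha_{j,k}$, $d_j$ and scalars $\beta_{i,j,l}$ over $R$. This is called a \emph{triangular form}. Formally, the rows $\omega_{j,k}$ of $T^{-1}$ have to satisfy
\begin{equation}\label{eq:rows}
\cL\omega_{j,k}\equiv\omega_{j,k+1},\quad \omega_{j,k}D=0\quad(k<\mu_j),\qquad
\cL\omega_{j,\mu_j}\equiv\sum_{i<j}\sum_{l}\beta_{i,j,l}\,\omega_{i,l+1},
\end{equation}
the $\omega_{j,1}$ have to be a basis of $\cY$, and $d_j=\omega_{j,\mu_j}D$. The index $k$ is the \emph{level} of $\omega_{j,k}$. Chain $i$ \emph{feeds} chain $j$ if some $\beta_{i,j,l}$ is nonzero. The \emph{depth} of the form is the largest number of chains in a sequence in which each feeds the next.

Theorem~3.1 of \citet{NTSR} states that a triangular form exists for every strongly observable plant over $R=\RR$. The algorithm given there leaves the coefficients with $\mu_j\le l<\mu_i$, for every pair $i<j$. The questions addressed here are when such a form exists over other rings, which couplings are needed, and to what extent they are determined by the plant.

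\section{Reduced observer normal form and robust observer design}\label{sec:form}

\subsection{Reduced observer normal form}

A triangular form is called \emph{reduced} if there is a set $\cJ$ of $m$ indices such that
\begin{equation}\label{eq:reduced}
d_j=0\ \text{ for } j\notin\cJ,\qquad
\beta_{i,j,l}=0\ \text{ unless } j\in\cJ \text{ and } \mu_j<l<\mu_i .
\end{equation}
The chains in $\cJ$ are called \emph{driven} and the others \emph{undriven}. Since $D$ is left invertible, the $m$ rows $d_j$, $j\in\cJ$, generate $R^{1\times m}$ and hence are a basis. The main result is the following.

\begin{theorem}\label{th:main}
The plant \eqref{eq:plant} has a reduced form if and only if it is regular and strongly observable over $R$. In every reduced form, the number of chains of length at least $k$ is $\rank(\Omega_k/\Omega_{k-1})$, and the number of driven chains of length $k$ is $\rank(\Omega_kD/\Omega_{k-1}D)$. If $m=p$, the same condition is necessary and sufficient for the existence of any triangular form.
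\end{theorem}

The proof is given in Section~\ref{ssec:existence}. Every plant over $\RR$ is regular, so the theorem of \citet{NTSR} is contained in case (R1). In cases (R2) and (R3), the transformation is defined on the whole time interval.

\begin{remark}
For $m<p$, a triangular form exists if and only if $D=D_{\mathrm e}H$ for some $H$ and some left invertible $D_{\mathrm e}\in R^{n\times p}$ such that $(A,D_{\mathrm e},C)$ is regular and strongly observable. This follows from the case $m=p$ of Theorem~\ref{th:main}. For the necessity, $D_{\mathrm e}$ is formed from the columns of $T$ which belong to the states $\bar x_{j,\mu_j}$.
\end{remark}

Two plants are called \emph{equivalent} if they are related by an output injection $A\mapsto A+KC$ and invertible state and output transformations. An output injection changes only the $\alpha_{j,k}$ in \eqref{eq:form}.

\begin{theorem}\label{th:unique}
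\begin{enumerate}[label=\alph*)]
\item Let $m=p$. Two transformations of a plant into reduced form which yield the same rows $d_1,\dots,d_p$ are equal. For fixed lengths and a fixed basis $d_1,\dots,d_p$, the $\sum_{i<j}\max(\mu_i-\mu_j-1,0)$ coefficients permitted by \eqref{eq:reduced} can take arbitrary values in $R$, and different values give inequivalent plants.
\item Let $R=\RR$ and let $m$ be arbitrary. The rule in Section~\ref{ssec:unique} selects for every strongly observable plant a reduced form with uniquely determined data $(\mu,\cJ,d,\beta)$. Two such plants are equivalent if and only if these data agree.
\end{enumerate}
\end{theorem}

The proof is given in Section~\ref{ssec:unique}. The next theorem, proved in Appendix~\ref{app:sharp}, compares the reduced form with all triangular forms of the same plant.

\begin{theorem}\label{th:sharp}
\begin{enumerate}[label=\alph*)]
\item For a regular, strongly observable plant, the following are equivalent: some triangular form has $\beta=0$; $\cL\Omega_k\subset\Omega_{k+1}$ for all $k$; every reduced form has $\beta=0$.
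\item The depth $s$ of a reduced form satisfies $s\le\min(p,m+1)$ and $s(s-1)\le n-p$. In particular, $s\le\sqrt n$.
\item Whenever $1\le s\le p$ and $s(s-1)\le n-p$, there is a strongly observable plant over $\RR$ of order $n$ with $m=p$, all of whose triangular forms have depth at least $s$.
\item For all integers $a>l>b\ge1$, there is a strongly observable plant over $\RR$ with $m=p=2$, all of whose triangular forms have $(\mu_1,\mu_2)=(a,b)$ and $\beta_{1,2,l}\ne0$.
\end{enumerate}
\end{theorem}

\subsection{Plants which satisfy only one of the two conditions}

Without strong observability, an internal dynamics appears. Without regularity, chains are still obtained, but their total length may exceed $n$. The proof is given in Appendix~\ref{app:beyond}.

\begin{theorem}\label{th:beyond}
\begin{enumerate}[label=\alph*)]
\item Let the plant be regular. There are invertible transformations $x\mapsto(\bar x,z)$ and $y\mapsto\bar y$, with $\dim\bar x=\rank\Omega_n$, such that $\bar x$ satisfies \eqref{eq:form} and \eqref{eq:reduced} with an additional term $\gamma_jz$ in the last equation of each driven chain, and
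\[
\dot z=A_zz+K_zy+D_z\Delta .
\]
Here, $\cJ$ has $\rank(\Omega_nD)$ elements and the $d_j$, $j\in\cJ$, are a basis of $\Omega_nD$. If $\Omega_nD=R^{1\times m}$, then $D_z=0$ can be achieved.
\item For any plant, $\Omega_\nu=M$ holds if and only if $M$ is generated by rows $\omega_{j,k}$, where $j=1,\dots,q$ and $k=1,\dots,\mu_j\le\nu$, which satisfy $\omega_{j,1}\in\cY$ and \eqref{eq:rows} with $\beta=0$. One can take $q=n$, and $q=p$ if the derivation of $R$ is zero.
\end{enumerate}
\end{theorem}

\subsection{Robust observer design in the reduced form}

The observer of \citet{NTSR} carries over to the new setting. It rests on the following property of the RED \citep{Levant,CZMo}. For every $\mu\ge1$ and $L>0$, there are gains $\kappa_1,\dots,\kappa_\mu$ such that all solutions of
\begin{equation}\label{eq:red}
\dot e_k=e_{k+1}-\kappa_k\spow{e_1}{(\mu-k)/\mu}\quad(k<\mu),\qquad
\dot e_\mu\in-\kappa_\mu\spow{e_1}{0}+[-L,L]
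\end{equation}
reach the origin in finite time and stay there. With $\sigma_j=\bar y_j-\hat x_{j,1}$, the observer reads
\begin{equation}\label{eq:observer}
\begin{aligned}
\dot{\hat x}_{j,k}&=\hat x_{j,k+1}+\alpha_{j,k}\bar y+\kappa_{j,k}\spow{\sigma_j}{(\mu_j-k)/\mu_j},\qquad k<\mu_j,\\
\dot{\hat x}_{j,\mu_j}&=\alpha_{j,\mu_j}\bar y+\sum_{i<j}\sum_{l}\beta_{i,j,l}\,\hat x_{i,l+1}+\kappa_{j,\mu_j}\spow{\sigma_j}{0}.
\end{aligned}
\end{equation}
In case (R4), equations \eqref{eq:form} hold once the delays in the transformations have elapsed. The observer is started at that time, with any continuous initial history.

\begin{theorem}\label{th:observer}
Let the plant be regular and strongly observable over one of the rings (R1)--(R4), with time interval $[0,\infty)$, and let $\Delta$ be measurable with $\|\Delta(t)\|_2\le L$, where $L>0$. There are constant gains such that the observer \eqref{eq:observer} of order $n$ yields $T\hat x=x$ after a finite time, for all initial conditions and all such inputs. In cases (R1)--(R3), the reduced form can be chosen such that the gains of chain $j$ depend only on $\mu_j$ and $L$.
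\end{theorem}

\begin{proof}[Proof of Theorem~\ref{th:observer}]
In cases (R1)--(R3), order the nonzero $d_j$ by increasing chain length and apply the Gram--Schmidt process. The result has entries in $R$, since the Gram determinants are positive and, in case (R3), bounded away from zero. The spans $\Omega_kD$ are preserved, so the new rows may be used in Step~4 of Section~\ref{ssec:algorithm}. Then $|d_j\Delta|\le L$. In case (R4), $|d_j\Delta|$ is bounded by a known multiple of $L$. Choose the gains of \eqref{eq:red} for these bounds.

Chain $j$ of \eqref{eq:observer} has at most linear growth in its own states and is forced by the output and by earlier chains. By induction on $j$, its solutions exist for all future times. The error $e_{j,k}=\bar x_{j,k}-\hat x_{j,k}$ obeys \eqref{eq:red} with the extra term $\sum\beta_{i,j,l}e_{i,l+1}$ in the last equation. This term vanishes once the chains feeding chain $j$ have converged and the delays, if any, have elapsed. A second induction on $j$ shows that all errors vanish after a finite time, and so does $x-T\hat x=Te$.
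\end{proof}

\begin{remark}
In case (R2), neither the state nor the coefficients need to be bounded. The number of successive convergence phases is at most the depth, and hence at most $\sqrt n$. The same argument applied to the chains of Theorem~\ref{th:beyond}b) gives a finite-time observer of order at most $q\nu$ without regularity, provided that bounds on the signals $d_j\Delta$ are known.
\end{remark}

\section{Transformation into the reduced form}\label{sec:trafo}

The rows of $T^{-1}$ are built from the highest level downwards, as in the usual construction of a Jordan basis. The unwanted couplings of a chain are removed when its last row is chosen, so that no row has to be revised later.

\subsection{Description of the algorithm}\label{ssec:algorithm}

Let the plant be regular and strongly observable. For $k\ge1$, put
\[
G_k=\Omega_k/\Omega_{k-1},\qquad F_k=\Omega_kD/\Omega_{k-1}D,\qquad
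Q_k=\{\omega\in N_k:\cL\omega\in\Omega_k\}/N_{k-1}.
\]

\subsubsection*{Step 1: Computation of the modules}
Set $Z_1=C$ and
\[
Y_k=\bigl(I-Z_kD(Z_kD)^-\bigr)Z_k,\qquad
Z_{k+1}=\begin{bmatrix}Z_k\\ \cL Y_k\end{bmatrix}.
\]
The rows of $Z_k$ span $\Omega_k$, and those of $Y_k$ span $N_k$. Regularity means that $Z_k^-$ and $(Z_kD)^-$ exist for $k=1,\dots,n$, and strong observability then means that $Z_n$ is left invertible. Steps~2 to~4 are carried out for $k=n,n-1,\dots,1$, and the chains are numbered in the order of their creation.

\subsubsection*{Step 2: Continuation of the existing chains}
For each row $\omega_{j,k+1}$ of level $k+1$, choose $\omega_{j,k}\in N_k$ with $\cL\omega_{j,k}\equiv\omega_{j,k+1}$.

\subsubsection*{Step 3: Undriven chains of length $k$}
Choose rows in $N_k$ which represent a basis of $Q_k$. For each such row $\omega$, choose $\eta\in N_{k-1}$ with $\cL\eta\equiv\cL\omega$, and start a new chain with the last row $\omega_{j,k}=\omega-\eta$.

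\subsubsection*{Step 4: Driven chains of length $k$}
Choose any rows $d_j\in\Omega_kD$ which represent a basis of $F_k$. For each of them, take $\omega\in\Omega_k$ with $\omega D=d_j$ and decompose
\begin{equation}\label{eq:split}
\cL\omega=\theta+\sum_{i}\sum_{k<l<\mu_i}\beta_{i,j,l}\,\omega_{i,l+1},\qquad\theta\in\Omega_{k+1}.
\end{equation}
Choose $\eta\in N_k$ with $\cL\eta\equiv\theta$, and start a new chain with the last row $\omega_{j,k}=\omega-\eta$.

\subsection{Existence of the transformation}\label{ssec:existence}

The facts needed for Theorem~\ref{th:main} are collected in the following lemma, which is proved in Appendix~\ref{app:lemma}.

\begin{lemma}\label{lem:main}
\begin{enumerate}[label=\alph*)]
\item For any plant, any $k\ge0$ and any $\theta\in\Omega_{k+1}$, there is an $\eta\in N_k$ with $\cL\eta\equiv\theta$.
\item For $k\ge1$, the maps $\omega\mapsto\omega D$ and $\cL$ induce exact sequences of $R$-modules
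\begin{equation}\label{eq:exact}
0\to N_k/N_{k-1}\to G_k\to F_k\to0,\qquad
0\to Q_k\to N_k/N_{k-1}\to G_{k+1}\to0 .
\end{equation}
For a regular plant, all these modules are free of finite rank, and $\Omega_k=\Omega_n$ for $k\ge n$.
\item For a regular, strongly observable plant, all steps of the algorithm are feasible, and the rows of level $k$ represent a basis of $G_k$.
\item In every triangular form, the rows of level at most $k$ belong to $\Omega_k$. If the form is reduced or $m=p$, they are a basis of $\Omega_k$, and the nonzero $d_j$ with $\mu_j\le k$ are a basis of $\Omega_kD$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Let the plant be regular and strongly observable. By Lemma~\ref{lem:main}b) and c), the rows produced by the algorithm are a basis of $\Omega_n=M$, and they define $T^{-1}$. Those of level one are a basis of $\cY$, as are the rows of $C$. Hence there are $p$ chains, and their first rows are the rows of $\Gamma C$ for an invertible $\Gamma$.

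Step~2 gives the first two relations in \eqref{eq:rows}. The last row of a chain from Step~3 satisfies $\omega_{j,\mu_j}D=0$ and $\cL\omega_{j,\mu_j}\equiv0$. For a chain from Step~4, $\omega_{j,\mu_j}D=d_j$ holds because $\eta D=0$, and $\cL\omega_{j,\mu_j}$ is congruent to the double sum in \eqref{eq:split}. The number of these chains is $\sum_k\rank F_k=\rank(MD)=m$. Thus, the form is reduced.

Conversely, consider a reduced form, or a triangular form with $m=p$. By Lemma~\ref{lem:main}d), $\Omega_k$ and $\Omega_kD$ are spanned by subsets of bases of $M$ and $R^{1\times m}$, respectively, and $\Omega_{\mu_1}=M$. This proves regularity, strong observability and the two rank formulas.
\end{proof}

\subsection{Uniqueness of the transformation}\label{ssec:unique}

As in the constructions of \citet{Luenberger} and \citet{NTSR}, the columns $t_{j,k}$ of $T$ can be generated from the \emph{end vectors} $t_{j,\mu_j}$. Put $\cA v=Av-\dot v$ and $\cB=DR^m$. The transformed dynamic matrix is $T^{-1}\cA T$, and its columns of level one are not restricted by \eqref{eq:form}. Hence an invertible $T$ yields a reduced form if and only if $Ct_{j,k}=0$ for $k\ge2$, the driven end vectors are a basis of $\cB$, and
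\begin{equation}\label{eq:columns}
\cA t_{i,l+1}=t_{i,l}+\sum_{j\in\cJ,\ \mu_j<l}\beta_{i,j,l}\,t_{j,\mu_j},\qquad1\le l<\mu_i .
\end{equation}
In this case, the $p$ vectors $Ct_{j,1}$ generate $R^p$, and they are the columns of $\Gamma^{-1}$.

Let the plant be regular and strongly observable. Define $V_h=\{v\in R^n:\Omega_hv=0\}$ and, for $h\ge1$,
\[
E_h=V_h+(V_{h-1}\cap\cB),\qquad W_h=V_{h-1}\cap(V_h+\cA V_h+\cB).
\]
By Lemma~\ref{lem:main}d), $V_h$ is spanned by the columns of level greater than $h$ in every reduced form. Together with \eqref{eq:columns}, this shows that $V_h\subset E_h\subset W_h\subset V_{h-1}$ and that the three successive quotients have the following bases: the driven end vectors of length $h$, the columns $t_{i,h}$ with $\mu_i>h$, and the undriven end vectors of length $h$. It also shows that $\cA V_h\subset V_{h-1}+\cB$ and that $\cA$ induces an $R$-linear isomorphism
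\begin{equation}\label{eq:iso}
V_h/V_{h+1}\longrightarrow(W_h+\cB)/(V_h+\cB)\cong W_h/E_h ,
\end{equation}
because it maps the class of $t_{i,h+1}$ to that of $t_{i,h}$.

\begin{lemma}\label{lem:param}
For every $h\ge1$, choose vectors in $V_{h-1}\cap\cB$ which represent a basis of $E_h/V_h$, and vectors in $V_{h-1}$ which represent a basis of $V_{h-1}/W_h$. Number them by nonincreasing $h$. There is exactly one transformation into reduced form which has these vectors as its driven and undriven end vectors of length $h$, respectively. Every transformation into reduced form arises in this way.
\end{lemma}

\begin{proof}
The last assertion was shown above. Since $E_h/V_h\cong(V_{h-1}\cap\cB)/(V_h\cap\cB)$, the driven end vectors of length at least $h$ are a basis of $V_{h-1}\cap\cB$. In particular, all of them together are a basis of $\cB$, and
\[
V_{l-1}+\cB=V_{l-1}\oplus\spn\{t_{j,\mu_j}:j\in\cJ,\ \mu_j<l\}.
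\]
Therefore, for given $t_{i,l+1}\in V_l$, equation \eqref{eq:columns} has exactly one solution $(t_{i,l},\beta_{i,\cdot,l})$ with $t_{i,l}\in V_{l-1}$. This proves uniqueness and defines all columns.

Suppose that the columns of level $h+1$ represent a basis of $V_h/V_{h+1}$, which is trivially true for $h=n$. By \eqref{eq:columns} and \eqref{eq:iso}, the $t_{i,h}$ with $\mu_i>h$ lie in $W_h$ and represent a basis of $W_h/E_h$. Together with the end vectors of length $h$, they represent a basis of $V_{h-1}/V_h$. By downward induction, $T$ is invertible. Finally, the columns of level at least two lie in $V_1=\ker C$.
\end{proof}

For $R=\RR$, the end vectors are now normalized. Given subspaces $X\subset X'\subset\RR^N$, take the reduced row echelon basis of $X'$ and keep those vectors whose pivot positions are not pivot positions of $X$. They represent a basis of $X'/X$, which is called the \emph{echelon basis of $X'$ over $X$}. Among chains of equal length, the driven ones are listed first. The rule is as follows.
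\begin{enumerate}[label=(\roman*)]
\item Let $U_h=\{u\in\RR^m:Du\in V_h\}$. The driven end vectors of length $h$ are the vectors $Du$, where $u$ runs through the echelon basis of $U_{h-1}$ over $U_h$.
\item For $v\in V_{h-1}$, run the recursion \eqref{eq:columns} from $v$ at level $h$ down to level one. Let $\Phi_h(v)$ be the vector of the resulting coefficients, ordered lexicographically by $(j,l)$. The map $\Phi_h$ is linear. Let $b_1,\dots,b_\rho$ be the echelon basis of $\Phi_h(V_{h-1})$ over $\Phi_h(W_h)$. The first $\rho$ undriven end vectors of length $h$ are chosen with $\Phi_h(v_i)=b_i$, and the remaining ones in $\ker\Phi_h$.
\end{enumerate}
The choice in (ii) can be made as required by Lemma~\ref{lem:param}, because $V_{h-1}=\spn\{v_1,\dots,v_\rho\}\oplus(W_h+\ker\Phi_h)$.

\begin{proof}[Proof of Theorem~\ref{th:unique}]
a) For $m=p$, the identity $D=\sum_jt_{j,\mu_j}d_j$ determines the end vectors from the basis $d_1,\dots,d_p$. The lengths are fixed by Theorem~\ref{th:main}, so $T$ and $\Gamma$ are unique by Lemma~\ref{lem:param}. Any values of the permitted $\beta_{i,j,l}$ define a plant through \eqref{eq:form}. If two of these plants are equivalent, the first one has a reduced form with the rows $d_j$ and the couplings of the second. By uniqueness, the couplings agree.

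b) The matrix with the nonzero rows $d_j$ is the inverse of the matrix whose columns are the vectors $u$ in (i). The couplings which leave a chain of length $h$ are the value of $\Phi_h$ at its end vector, that is, $\Phi_h(Du)$, $b_i$ or $0$. Hence the data do not depend on the remaining choices.

Output injections and output transformations change neither $\Omega_k$ nor $\cB$, nor the restriction of $\cA$ to $V_1=\ker C$. Only this restriction enters $W_h$ and $\Phi_h$. A state transformation carries $D$, $V_h$, $W_h$ and $\Phi_h$ to the corresponding objects of the new plant. Equivalent plants thus have the same data. Conversely, two forms with the same data differ only in the $\alpha_{j,k}$, that is, by an output injection.
\end{proof}

\section{Examples}\label{sec:example}

\subsection{A time-invariant plant}

For the aircraft model in Section~5 of \citet{NTSR}, the form obtained there has $(\mu_1,\mu_2)=(4,3)$, $d_1=0$ and the single coupling $\beta_{1,2,3}\approx-14.9336$. There is no integer between $3$ and $4$, so the reduced form has no coupling. Indeed, replacing $\bar x_{2,k}$ by $\bar x_{2,k}-\beta_{1,2,3}\bar x_{1,k}$ for $k=1,2,3$ removes it and otherwise alters only the output injection. The two error systems are then independent from the initial time on.

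\subsection{A time-varying plant}

Consider, with a smooth function $a$,
\[
\dot x_1=x_2,\quad\dot x_2=\Delta_1,\quad\dot x_3=x_4+a(t)\Delta_1,\quad\dot x_4=\Delta_2,\qquad y=(x_1,x_3)\T .
\]
Let $a$ have no zeros, and let $e_i$ denote the unit rows. Step~1 gives $\Omega_2=\spn\{e_1,e_2,e_3\}$, $N_2=\spn\{e_1,e_3-ae_2\}$ and $\Omega_3=M$, so that $(\mu_1,\mu_2)=(3,1)$. Steps~2 to~4 with $d_1=(0,1)$ and $d_2=(a,0)$ yield
\[
\bar x_{1,1}=-ax_1,\qquad\bar x_{1,2}=\dot ax_1-ax_2+x_3,\qquad\bar x_{1,3}=x_4,\qquad\bar x_{2,1}=x_3,
\]
and the reduced form is
\begin{equation}\label{eq:example}
\dot{\bar x}_{1,1}=\bar x_{1,2}-2\dot ay_1-y_2,\quad
\dot{\bar x}_{1,2}=\bar x_{1,3}+\ddot ay_1,\quad
\dot{\bar x}_{1,3}=\Delta_2,\quad
\dot{\bar x}_{2,1}=\bar x_{1,3}+a\Delta_1 .
\end{equation}
For $a=2+\sin t$, the change of coordinates is a Lyapunov transformation. By Theorem~\ref{th:sharp}a), the coupling $\beta_{1,2,2}=1$ shows that no triangular form of this plant is uncoupled.

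For $a=\sin t$, the rank of $CD$ is not constant. By Theorem~\ref{th:main}, there is no triangular form on $[0,\infty)$. However, the first three equations in \eqref{eq:example} remain valid. Together with $\dot x_1=x_2$ and $\dot x_2=\Delta_1$, they form two uncoupled chains which determine $x$, because $x_3=\bar x_{1,2}-\dot ax_1+ax_2$. The plant is therefore strongly observable by Theorem~\ref{th:beyond}b), and it has a finite-time observer of order five. In particular, regularity cannot be omitted from Theorem~\ref{th:main}.

\section{Conclusion}\label{sec:conclusion}

A reduced version of the observer normal form of \citet{NTSR} has been shown to exist exactly for the regular, strongly observable plants over rings which include smooth functions of time and polynomials in delay operators. For these plants, bounded unknown inputs are rejected in finite time by an observer of order $n$ with at most $\sqrt n$ cascade stages. For LTI plants the form can be made canonical, and for plants with $m=p$ the remaining couplings are independent invariants once the rows $d_j$ are fixed.

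The depth bound has been shown to be optimal only in the worst case and for $m=p$. The least depth for an individual plant and the least order of an embedding for a plant which is not regular have not been determined.

\appendix

\section{Coefficient rings and strong observability}

\subsection{Projective modules over the rings (R1)--(R4)}\label{app:rings}

Case (R1) is clear. Case (R4) is the theorem of \citet{Quillen} and \citet{Suslin} that finitely generated projective modules over a polynomial ring over a field are free.

In cases (R2) and (R3), a finitely generated projective module is the image of an idempotent matrix $E$. Since $(E+E\T-I)^2=I+(E-E\T)(E-E\T)\T$, the matrix $E+E\T-I$ has an inverse of norm at most one. Hence the orthogonal projector $\Pi=E(E+E\T-I)^{-1}$ onto the image of $E$ has entries in $R$. Following \citet[Chapter~II, \S4]{Kato}, solve $\dot U=(\dot\Pi\Pi-\Pi\dot\Pi)U$ with $U(t_0)=I$. The solution is orthogonal, and by the differential equation its entries lie in $R$. Using $\dot\Pi=\dot\Pi\Pi+\Pi\dot\Pi$ and $\Pi\dot\Pi\Pi=0$, one finds that $U\T\Pi U$ is constant. Thus, $U$ maps a real basis of the image of $\Pi(t_0)$ to a basis of the module.

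\subsection{Proof of Remark~\ref{rem:so}}\label{app:so}

By Lemma~\ref{lem:main}a), each $\omega\in\Omega_{k+1}$ has the form $\cL\eta+cC$ with $\eta\in N_k$, and then $\omega x=\frac{\mathrm d}{\mathrm dt}(\eta x)+cy$. By induction, $\Omega_\nu=M$ implies the stated identity, and it implies that $x$ vanishes on every interval on which $y$ does.

Conversely, by the product rule, the identity can be rewritten as $x=\sum_{i<\nu}(\tilde K_iy)^{(i)}$. Put $S_1=\tilde K_{\nu-1}C$ and $S_{k+1}=\cL S_k+\tilde K_{\nu-1-k}C$. Then
\[
x=S_\nu x+\sum_{k=1}^{\nu-1}(S_kD\Delta)^{(\nu-1-k)} .
\]
At any given time, the state and the derivatives of $\Delta$ can be prescribed freely. This gives successively $S_1D=0,\dots,S_{\nu-1}D=0$, and then $S_\nu=I$. Hence the rows of $S_k$ lie in $\Omega_k$, and $\Omega_\nu=M$.

Finally, let the plant be regular with $\Omega_n\ne M$, and use Theorem~\ref{th:beyond}a). The $d_j$, $j\in\cJ$, are a basis of a direct summand, so there is a matrix $F$ with $d_jF=-\gamma_j$. Every nonzero solution of $\dot z=(A_z+D_zF)z$, together with $\bar x=0$ and $\Delta=Fz$, is a nonzero solution with $y=0$.

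\section{Proof of Lemma~\ref{lem:main}}\label{app:lemma}

\subsection{Proof of Lemma~\ref{lem:main}a)}
The claim is that $\Omega_{k+1}=\cY+\cL N_k$. This is true for $k=0$. If $\Omega_k=\cY+\cL N_{k-1}$, then $\Omega_k\subset\cY+\cL N_k$, and the summand $\Omega_k$ in \eqref{eq:molinari} is redundant.

\subsection{Proof of Lemma~\ref{lem:main}b)}
One has $N_k\cap\Omega_{k-1}=N_{k-1}$, and a row $\omega\in\Omega_k$ satisfies $\omega D\in\Omega_{k-1}D$ if and only if $\omega\in N_k+\Omega_{k-1}$. This gives the first sequence. The map $N_k/N_{k-1}\to G_{k+1}$ induced by $\cL$ is well defined because $\cL N_{k-1}\subset\Omega_k$. It is $R$-linear by \eqref{eq:leibniz} and surjective by \eqref{eq:molinari}, and its kernel is $Q_k$.

Let the plant be regular. A direct summand of a module is also a direct summand of every intermediate submodule, so $G_k$ and $F_k$ are finitely generated and projective. Both sequences therefore split, and all their terms are finitely generated and projective, hence free. By \eqref{eq:exact}, $G_k=0$ implies $G_{k+1}=0$. The ranks of the $G_k$ add up to at most $n$, so $G_k=0$ for $k>n$.

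\subsection{Proof of Lemma~\ref{lem:main}c)}
Assume that, for every $i>k$, the rows of level $i$ lie in $\Omega_i$ and represent a basis of $G_i$. This holds for $k=n$ by part~b). Then $M$ is the direct sum of $\Omega_{k+1}$ and the span of the rows of level at least $k+2$, which gives \eqref{eq:split}. The bases in Steps~3 and~4 exist by part~b), and all other choices are possible by part~a).

The rows from Step~2 are mapped to a basis of $G_{k+1}$ by the second sequence in \eqref{eq:exact}. The rows from Step~3 represent a basis of its kernel, since the corrections lie in $N_{k-1}$. Together they represent a basis of $N_k/N_{k-1}$. The rows from Step~4 lie in $\Omega_k$ and are mapped to a basis of $F_k$, since their corrections lie in $N_k$. By the first sequence, the rows of level $k$ represent a basis of $G_k$.

\subsection{Proof of Lemma~\ref{lem:main}d)}
The rows of level one are a basis of $\Omega_1$. If $\omega_{j,k}\in\Omega_k$ and $k<\mu_j$, then $\omega_{j,k}\in N_k$ and $\omega_{j,k+1}\in\Omega_{k+1}$ by \eqref{eq:rows}. This proves the first assertion.

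If the form is reduced or $m=p$, at most $m$ of the $d_j$ are nonzero. They generate $MD=R^{1\times m}$ and hence are a basis. Suppose that the rows of level at most $k$ are a basis of $\Omega_k$. Then $\Omega_kD$ is as stated, and $N_k$ is spanned by those of these rows which annihilate $D$. Modulo $\cY$, the operator $\cL$ maps each of them to the next row of its chain or, at the end of an undriven chain, to zero. By \eqref{eq:leibniz}, the rows of level at most $k+1$ span $\Omega_{k+1}$.

\section{Proof of Theorem~\ref{th:sharp}}\label{app:sharp}

\subsection{Proof of Theorem~\ref{th:sharp}a)}
In a triangular form with $\beta=0$, let $O_k$ be spanned by the rows of level at most $k$. Then $O_1=\cY$ and $\cL O_k\subset O_{k+1}$, which gives $\Omega_k\subset O_k$ by induction. The reverse inclusion holds by Lemma~\ref{lem:main}d). Hence $\cL\Omega_k\subset\Omega_{k+1}$.

If this inclusion holds, then in every reduced form $\cL\omega_{j,\mu_j}$ is a combination of rows of level at most $\mu_j+1$. By \eqref{eq:reduced}, the couplings multiply rows of level at least $\mu_j+2$, so they vanish. The remaining implication follows from Theorem~\ref{th:main}.

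\subsection{Proof of Theorem~\ref{th:sharp}b)}
In a sequence of $s$ chains in which each feeds the next, all but the first are driven, and the length drops by at least two in each step. Hence $s\le\min(p,m+1)$ and
\[
n-p=\sum_j(\mu_j-1)\ge0+2+\dots+2(s-1)=s(s-1).
\]
It follows that $s^2\le n-p+s\le n$.

\subsection{Proof of Theorem~\ref{th:sharp}c)}
Take $\mu_j=2(s-j)+1$ for $2\le j\le s$ and $\mu_j=1$ for $j>s$. Choose $\mu_1$ such that the lengths add up to $n$. The assumption gives $\mu_1\ge2s-1$. Define a plant by \eqref{eq:form} with $\alpha=0$, unit rows $d_j$, the couplings $\beta_{j,j+1,\mu_j-1}=1$ for $j<s$, and no others. For $s=1$, there is nothing further to prove, so let $s\ge2$.

Consider any triangular form of this plant. By Lemma~\ref{lem:main}d), it has the same lengths, and $P_j=\Omega_{\mu_j}D$ has the basis $d_j,\dots,d_p$ for $j\le s$. Put
\[
g_i=\sum_{h<\min(i,s)}\beta_{h,i,\mu_h-1}d_h ,
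\]
so that $(\cL\omega_{i,\mu_i})D-g_i\in\Omega_1D$. For $j<s$ and $k=\mu_{j+1}$, one has $\Omega_{k+1}D=P_{j+1}$ and therefore
\[
(\Omega_{k+1}+\cL\Omega_k)D=P_{j+1}+\spn\{g_i:i\ge j+1\}.
\]
The left-hand side does not depend on the form. In the defining form, the right-hand side equals $P_j$. Thus, in every triangular form,
\begin{equation}\label{eq:flag}
P_{j+1}+\spn\{g_i:i\ge j+1\}=P_j,\qquad j<s .
\end{equation}
For $j=s-1$, this shows that chain $s-1$ feeds some later chain. For $j\le s-2$, equation \eqref{eq:flag} with $j+1$ in place of $j$ gives $g_i\in P_{j+1}$ for $i\ge j+2$. Hence $g_{j+1}$ has a nonzero component along $d_j$, and chain $j$ feeds chain $j+1$. The depth is therefore at least $s$.

\subsection{Proof of Theorem~\ref{th:sharp}d)}
Define a plant by \eqref{eq:form} with lengths $(a,b)$, $\alpha=0$, unit rows $d_j$ and the single coupling $\beta_{1,2,l}=1$. The least $h$ with $\cL\Omega_b\subset\Omega_h$ is $l+1>b+1$. By Lemma~\ref{lem:main}d), every triangular form of this plant has the same lengths. In such a form, $\cL$ maps all rows of level at most $b$, except possibly $\omega_{2,b}$, into $\Omega_{b+1}$. Hence $\cL\omega_{2,b}\in\Omega_{l+1}\setminus\Omega_l$, which implies $\beta_{1,2,l}\ne0$.

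\section{Proof of Theorem~\ref{th:beyond}}\label{app:beyond}

\subsection{Proof of Theorem~\ref{th:beyond}a)}
Let the rows of $Z$ be a basis of a complement of $\Omega_n$ in $M$. Subtracting elements of $\Omega_n$ from these rows preserves this property. If $\Omega_nD=R^{1\times m}$, then $ZD=0$ can be achieved in this way.

Write $\cL Z=A_zZ+\Theta$, where the rows of $\Theta$ lie in $\Omega_k$, initially with $k=n$. If $k\ge2$, Lemma~\ref{lem:main}a) gives $\Theta\equiv\cL H$ for a matrix $H$ with rows in $N_{k-1}$. Then
\[
\cL(Z-H)\equiv A_z(Z-H)+A_zH,\qquad(Z-H)D=ZD .
\]
Replacing $Z$ by $Z-H$ thus lowers $k$ by one. At $k=1$, the variable $z=Zx$ satisfies the stated equation.

Now run Steps~2 to~4, with an additional term $\gamma_jZ$ on the right-hand side of \eqref{eq:split}. The proof of Lemma~\ref{lem:main}c) applies, since $M$ is the direct sum of $\Omega_{k+1}$, the span of the rows of level at least $k+2$, and the span of the rows of $Z$. It yields a basis of $\Omega_n$, and the equations for $\bar x$ follow as in the proof of Theorem~\ref{th:main}.

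\subsection{Proof of Theorem~\ref{th:beyond}b)}
If such rows exist, then $\omega_{j,k}\in\Omega_k$ by induction on $k$, and hence $\Omega_\nu=M$.

Conversely, let $\Omega_\nu=M$ and put $S_\nu=I_n$. By Lemma~\ref{lem:main}a), there are matrices $S_k$ with rows in $N_k$ and $\cL S_k\equiv S_{k+1}$ for $k=\nu-1,\dots,1$. Moreover, $S_1\equiv0$. For $P\in R^{n\times n}$, define
\[
J_k(P)=\sum_{i=1}^{k-1}(-1)^{k-1-i}P^{(k-1-i)}S_i .
\]
By \eqref{eq:leibniz}, the sum $\cL J_k(P)$ telescopes, and $\cL J_k(P)\equiv PS_k$. Since $\cL S_\nu=AS_\nu$, the matrix $\bar S_\nu=S_\nu-J_\nu(A)$ satisfies $\cL\bar S_\nu\equiv0$. Given $\bar S_k=\sum_{i\le k}P_{k,i}S_i$ with $P_{k,k}=I$ and $k\ge2$, put $\bar S_{k-1}=\sum_{i\le k}J_i(P_{k,i})$. This matrix is again of the same type, and $\cL\bar S_{k-1}\equiv\bar S_k$. Furthermore, $\bar S_kD=0$ for $k<\nu$, and $\bar S_1=S_1\equiv0$. Hence the $j$th rows of $\bar S_1,\dots,\bar S_\nu$ form an uncoupled chain for each $j=1,\dots,n$. The block matrix $(P_{k,i})$ is unitriangular, so $S_\nu=I_n$ is a left linear combination of the $\bar S_k$. The $n$ chains therefore generate $M$.

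If the derivation is zero, then $\cL$ induces an $R$-linear map $M\to M/\cY$, which is surjective by Lemma~\ref{lem:main}a). As $M/\cY$ is free of rank $n-p$, the kernel is free of rank $p$. Let $\omega_{1,\nu},\dots,\omega_{p,\nu}$ be a basis of it, and choose $\omega_{j,k}\in N_k$ with $\cL\omega_{j,k}\equiv\omega_{j,k+1}$ for $k=\nu-1,\dots,1$. Let $\Sigma$ be the span of all these rows.

Suppose that $M=\Sigma+\Omega_k$ for some $k\ge1$, as is the case for $k=\nu$. For $\omega\in M$, write $\cL\omega=\xi+\theta$ with $\xi\in\Sigma$ and $\theta\in\Omega_k$. By construction, $\xi\equiv\cL\xi'$ for some $\xi'\in\Sigma$, and by Lemma~\ref{lem:main}a), $\theta\equiv\cL\eta$ for some $\eta\in\Omega_{k-1}$. Then $\omega-\xi'-\eta$ belongs to the kernel, which is contained in $\Sigma$. Thus $M=\Sigma+\Omega_{k-1}$, and by induction $M=\Sigma$.

\end{document}
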